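# Finite-Time Sampling and Learning with Self-Repellent Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-repellent random walk, a graph sampler that avoids the nodes it has visited too often. Its asymptotic variance is known to decay as $1/\alpha$ in the repellence parameter $\alpha$. The existing theory, however, fixes $\alpha$, relies on a stability hypothesis or on truncation, and gives no bound after finitely many steps. We prove finite-time bounds for the unmodified walk that are uniform in $\alpha$. Up to logarithmic factors, the error after $T$ steps is $O(1/\sqrt{(1+\alpha)T}+1/T)$ for every ergodic reversible base chain, with constants polynomial in the parameters of the chain. For lazy chains with uniform target and bounded relaxation time, both terms have the optimal dependence on the number of nodes. We also identify the exact leading constant and extend the central limit theorem to $\alpha=o(T/\log^2T)$. Finally, we show that gradient descent driven by a strongly repellent walk has rate $\tilde O(T^{-2/3})$ on nonconvex problems, and $\tilde O(T^{-2})$ under the Polyak–Łojasiewicz condition.

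## I. Introduction

Many learning tasks involve data that can only be reached by moving along the edges of a graph. Examples are estimating statistics of a network by crawling it, and training a model that is passed from device to device [1], [2]. Their accuracy depends on how quickly the visit frequencies of a walk approach a prescribed distribution.

Concretely, let $\mu$ be a distribution on $n$ nodes. The goal is to estimate an average, or to minimize an average loss,

$$\mu(f)=\sum_{i=1}^n\mu_if(i),\qquad F(\theta)=\sum_{i=1}^n\mu_iF_i(\theta),\tag{1}$$

by observing one node per step. The classical solution runs a Markov chain $P$ with stationary distribution $\mu$.

Doshi, Hu and Eun [3] proposed the *self-repellent random walk* (SRRW), which reweights $P$ against frequently visited nodes with a strength $\alpha\ge0$. They showed that its asymptotic variance is $O(1/\alpha)$. This leaves open what the walk achieves in finite time. A large $\alpha$ makes the transition probabilities very sensitive to the history, and the limit theorem does not exclude a transient that grows rapidly with $\alpha$ or $n$.

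This paper resolves the question. Its contributions are the following.

- For lazy base chains, we prove a high-probability bound that holds for all $\alpha$ and $T$. With a uniform target and bounded relaxation time, the $\ell_1$ error is
$$\tilde O\Big(\sqrt{\frac{n}{(1+\alpha)T}}+\frac nT\Big).$$
Both terms are necessary.
- For every ergodic reversible base chain, we obtain the same dependence on $\alpha$ and $T$, with polynomial constants. This also proves the stability that earlier analyses assume or enforce.
- We show that the root-mean-square error equals its asymptotic prediction up to $O(\log T/T)$, uniformly in $\alpha$.
- We derive finite-time guarantees for decentralized learning with the SRRW.

**Table I.** Comparison of sampling guarantees. Constants depending on the base chain are omitted.

| Walk | memory used | range of $\alpha$ | error | finite-time |
|---|---|---|---|---|
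| Base chain | none | $0$ | $O(T^{-1/2})$ | yes |
| Rotor walk [7] | exits from each node | not applicable | $O(T^{-1})$ | yes |
| SRRW [3] | visit counts | fixed | $O(((1+\alpha)T)^{-1/2})$ | no |
| SRRW [this work] | visit counts | arbitrary | $\tilde O(((1+\alpha)T)^{-1/2}+T^{-1})$ | yes |

### A. Comparison with the state of the art

The closest work is [3]. For fixed $\alpha$, it proves almost-sure convergence and a central limit theorem. The iterates are either assumed to stay in a compact subset of the interior of the simplex, or modified by truncation. The extensions to stochastic optimization [4] and to history-driven targets [5] are also asymptotic.

General finite-time results for stochastic approximation, such as [6], require uniform regularity of the controlled chain. The SRRW kernel has derivatives of order $\alpha$ even at equilibrium, and it degenerates near the boundary of the simplex. To our knowledge, no finite-time bound uniform in $\alpha$ was known.

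Other walks are known to have error close to $1/T$, including rotor walks [7] and walks that penalize overused transitions [8]. Like the walks with local memory of [9], [10], they control the exits from each node separately. In the SRRW, each count affects the exits from all neighboring nodes, so this separation is lost.

The SRRW is a relative of the true self-avoiding walk [11]. Continuous-time versions of that walk have explicit invariant measures, built from the gradients of the local time [12], [13]. We take from this literature the use of a Dirichlet energy, although our discrete-time proofs use no invariant measure. We also use a moment iteration in the style of Aida and Stroock [15], and the Poisson-equation method [16]. The passage from sampling error to optimization error follows the principle of Lu, Meng and De Sa [17].

*Outline.* Section II describes the setting and the algorithm. Section III states and discusses the results. Section IV gives worst-case examples, and Section V concludes.

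*Notation.* For functions on the nodes, $\langle f,g\rangle=\mu(fg)$, $\|f\|_q=\mu(|f|^q)^{1/q}$, $\|f\|=\|f\|_2$, and $\operatorname{osc}f=\max f-\min f$. The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The notation $\tilde O$ hides logarithmic factors. We write $\mathbb E_t$ for expectation given $X_1,\dots,X_t$.

## II. Problem Formulation and Algorithm

### A. Problem formulation

Let $P$ be a transition matrix on $n\ge2$ nodes, and let $\mathcal N_i=\{j:P_{ij}>0\}$. Our standing assumption is that of [3].

**Assumption 1.** $P$ is irreducible, aperiodic and reversible with respect to $\mu$.

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$ be the eigenvalues of $P$, with orthonormal eigenfunctions $e_1,\dots,e_n$. Define

$$m=\frac1{\min_i\mu_i},\qquad \tau=\frac1{1-\max_{k\ge2}|\lambda_k|},\qquad \Delta=\frac1{\min\{P_{ij}:P_{ij}>0\}}.$$

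For a uniform target, $m=n$. Our sharpest bound uses the next condition, which can be enforced by replacing $P$ with $(I+P)/2$.

**Assumption 2.** $P$ is lazy: $P_{ii}\ge1/2$ for all $i$.

The last condition is needed only for learning.

**Assumption 3.** Each $\nabla F_i$ is $M$-Lipschitz, $F^*=\inf F$ is finite, and $|\nabla F_i(\theta)-\nabla F(\theta)|\le\zeta$ for all $i$ and $\theta$.

### B. Algorithm

Fix a starting node $X_1$ and a probability vector $\nu$ with positive entries. The empirical distribution and the normalized counts are

$$x_t(i)=\frac1t\Big(\nu_i+\sum_{s=2}^t\mathbf 1\{X_s=i\}\Big),\qquad \ell_t(i)=\frac{t\,x_t(i)}{\mu_i}.$$

The SRRW of [3] moves according to

$$K_t(i,j)=\frac{P_{ij}\,\ell_t(j)^{-\alpha}}{\sum_kP_{ik}\,\ell_t(k)^{-\alpha}}.\tag{2}$$

> **Algorithm 1** (SRRW, with optional learning step). For $t=1,2,\dots$:
> 1. Draw $X_{t+1}$ from $K_t(X_t,\cdot)$.
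> 2. Increase the normalized count of $X_{t+1}$ by $1/\mu_{X_{t+1}}$.
> 3. When learning, set $\theta_{t+1}=\theta_t-\gamma\nabla F_{X_{t+1}}(\theta_t)$.

The estimate of $\mu(f)$ is $x_T(f)=\sum_ix_T(i)f(i)$.

## III. Convergence Analysis and Discussion

We measure the error by

$$\mathcal D_t=\sum_i|x_t(i)-\mu_i|,\qquad \chi_t=\Big(\sum_i\frac{(x_t(i)-\mu_i)^2}{\mu_i}\Big)^{1/2}\ge\mathcal D_t.$$

Throughout, $\alpha\ge0$, $T\ge2$, $\delta\in(0,1)$, $X_1$ and $\nu$ are arbitrary, and $L=\log(2T^2/\delta)$. Appendix A outlines the arguments, and Appendices B–F contain the proofs.

### A. Convergence with a lazy base chain

**Theorem 1 (Lazy case).** Under Assumptions 1 and 2, with probability at least $1-\delta$,

$$\max_{t\le T}\,t\,\mathcal D_t\le C\Big(\sqrt{\frac{A_1T}{1+\alpha}}+A_1\Big),\qquad A_1=m\tau L^2.\tag{3}$$

The bound has no dependence on the degrees of the graph, and no burn-in that grows with $\alpha$. Every $\alpha\ge T/A_1$ gives $\mathcal D_T\lesssim A_1/T$.

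### B. Convergence with a general base chain

**Theorem 2 (General case).** Under Assumption 1, with probability at least $1-\delta$,

$$\max_{t\le T}\,t\,\chi_t\le C\Big(\sqrt{\frac{A_2T}{1+\alpha}}+A_2\Big),\qquad A_2=\Delta^3\tau^3m^{3/2}L.\tag{4}$$

**Remark 1 (Stability).** Taking $\delta=T^{-2}$ and applying the Borel–Cantelli lemma shows that $x_T\to\mu$ almost surely. Almost every trajectory therefore stays in a compact subset of the interior of the simplex, without truncation.

The same proof covers infinite repellence.

**Corollary 1 (Greedy case).** Under Assumption 1, let $X_{t+1}$ be any minimizer of $\ell_t$ over $\mathcal N_{X_t}$. Then $\chi_t\le C\Delta^3\tau^2m^{3/2}/t$ for all $t$.

The asymptotic variance computed in [3] is

$$\sigma_\alpha^2(f)=\sum_{k\ge2}\frac{1+\lambda_k}{1-\lambda_k}\cdot\frac{\langle f,e_k\rangle^2}{1+2\alpha(1+\lambda_k)}.$$

The next result shows how accurately it describes the walk in finite time.

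**Theorem 3 (Exact leading term).** Under Assumption 1, for every $f$ with $\|f-\mu(f)\|=1$,

$$\left|\sqrt{\mathbb E\big[(x_T(f)-\mu(f))^2\big]}-\frac{\sigma_\alpha(f)}{\sqrt T}\right|\le \frac{C\Delta^3\tau^6m^3\log T}{T}.\tag{5}$$

**Corollary 2 (Growing repellence).** Fix $P$ satisfying Assumption 1 and a nonconstant $f$. For each horizon $T$, run the walk with a parameter $\alpha_T=o(T/\log^2T)$. Then $\sqrt T\,(x_T(f)-\mu(f))/\sigma_{\alpha_T}(f)$ converges in distribution to a standard Gaussian.

### C. Convergence of the learning algorithm

**Theorem 4 (Learning).** Let Assumptions 1 and 3 hold. Let $D\ge1$ be twice the right-hand side of (4), or of (3) if Assumption 2 holds. Put $F_0=F(\theta_1)-F^*$, and let $0<\gamma\le1/(4MD)$. With probability at least $1-\delta$,

$$\frac1{T-1}\sum_{t<T}|\nabla F(\theta_t)|^2\lesssim\frac{F_0}{\gamma T}+(\gamma MD\zeta)^2.\tag{6}$$

If also $|\nabla F|^2\ge2\rho(F-F^*)$ for some $\rho\in(0,M]$, then on the same event

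$$F(\theta_T)-F^*\lesssim F_0e^{-\gamma\rho(T-1)/2}+\frac{(\gamma MD\zeta)^2}{\rho}.\tag{7}$$

### D. Discussion

*1) Choice of the repellence.* The bounds improve with $\alpha$ until it is proportional to $T$, up to logarithms, and they do not deteriorate beyond that point. The normalization by $\mu$ matters here. Moving to the neighbor with the smallest raw count can take superpolynomial time to cover an undirected graph [14]. Under Corollary 1, an unvisited node forces $t-m\le\sqrt m\,t\chi_t$, so every node is reached within $O(\Delta^3\tau^2m^2)$ steps.

*2) Learning rates.* Optimizing $\gamma$ in (6) gives a bound of order $(MF_0\zeta D/T)^{2/3}+MF_0D/T$. In (7), the choice $\gamma=4\log T/(\rho(T-1))$ is admissible for large $T$ and gives $\tilde O(D^2/T^2)$. For $\alpha\ge T$, the two rates are $\tilde O(T^{-2/3})$ and $\tilde O(T^{-2})$. The corresponding rates for plain SGD driven by the base chain are $\tilde O(T^{-1/2})$ and $\tilde O(T^{-1})$ [2].

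*3) Sharpness.* Section IV shows that the dependence on $n$ in (3) is optimal. We do not claim this for the dependence on $\tau$, for the logarithms, or for the polynomials in (4) and (5).

## IV. Worst-Case Examples

### A. Both terms of Theorem 1 are necessary

Let $\mu$ be uniform, and let $P$ satisfy Assumptions 1 and 2. All eigenvalues are then nonnegative, so the indicator of a node has $\sigma_\alpha^2\ge(n-1)/(n^2(1+2\alpha))$. For fixed $\alpha$, Corollary 2 and Fatou's lemma give

$$\liminf_{T\to\infty}\sqrt T\,\mathbb E\mathcal D_T\ge\sqrt{\frac{n-1}{2\pi(1+2\alpha)}}.$$

Next let $n$ be even, $\nu=\mu$, and $T-1\equiv n/2\pmod n$. Each integer visit count differs from $(T-1)/n$ by at least $1/2$. Hence $\mathcal D_T\ge n/(2T)$ for every $\alpha$.

### B. The remainder in Theorem 3 must grow with $n$

For a single bounded function, the error of a rapidly mixing Markov chain does not depend on $n$. Repellence destroys this property.

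Let $n\ge40$ be even, and split the nodes into equal halves $U$ and $W$. With probability $1/2$, the base chain moves to a uniform node. Otherwise, it stays put if it is in $U$, and moves to a uniform node of $W$ if it is in $W$. This chain is symmetric, with $\tau=2$.

Take $\nu=\mu$, $X_1\in W$, $\alpha\ge1$ and $2\le T\le n/20$. The factor $\ell_t^{-\alpha}$ equals $1$ at nodes with no counted visit, and is at most $1/n$ elsewhere. The numerators in (2) therefore behave as follows.

- From $U$, they sum to at least $0.225$ over $W$ and at most $0.275$ over $U$.
- From $W$, they sum to at least $0.675$ over $W$ and at most $0.25$ over $U$.

Thus $\mathbb P(X_{t+1}\in W)\ge0.45+0.25\,\mathbb P(X_t\in W)$. By induction, $\mathbb P(X_t\in W)\ge0.6$ for all $t\le T$.

For $f=\mathbf 1_W-\mathbf 1_U$, we obtain $\mathbb E\,x_T(f)\ge0.1$, although $\mu(f)=0$ and $\sigma_\alpha^2(f)\le2$. Taking $T=\lfloor n/20\rfloor$ shows that the numerator on the right of (5) must be $\Omega(n)$ on this family.

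## V. Concluding Remarks

We have shown that the variance reduction of the self-repellent walk holds in finite time and uniformly in the repellence, down to an unavoidable error of order $1/T$. The same bounds give faster rates for decentralized learning. The optimal dependence on the relaxation time remains open, as do extensions to the weighted empirical measures of [4] and the samplers of [5].

## Appendix A. Proof Sketch of the Main Theorems

*Step 1 (Lemmas 1 and 2).* After a correction at the position of the walker, the Dirichlet energy of the counts satisfies an exact one-step identity. Repellence can only decrease its drift. No mixing estimate for $K_t$ is needed.

*Step 2 (Lemma 3).* For a lazy chain, a similar argument controls powers of the counts up to order $\alpha/2$. The Poincaré inequality then compares their $L^q$ and $L^{q/2}$ norms. Iterating gives Theorem 1.

*Step 3 (Lemmas 4 and 5).* For a general chain, energy is lost when the neighbors of the walker have unequal counts. A deterministic argument shows that the walker must meet such neighborhoods whenever the energy is large. This gives Theorem 2.

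*Step 4 (Lemma 6).* Theorem 2 justifies linearizing (2). Averaging with the base chain then gives Theorem 3.

## Appendix B. Preliminary Analysis

### A. Basic facts

Let $z_t=\ell_t-t$. Then $\mu(z_t)=0$, $\|z_t\|_1=t\mathcal D_t$ and $\|z_t\|=t\chi_t\le\sqrt m\,t$. Define

$$\mathcal E(g)=\langle g,(I-P)g\rangle=\tfrac12\sum_{i,j}\mu_iP_{ij}(g(i)-g(j))^2,\qquad E_t=\tfrac12\mathcal E(z_t).$$

We have $\|g\|_\infty\le\sqrt m\|g\|$ and the Poincaré inequality $\|g-\mu(g)\|^2\le\tau\mathcal E(g)$. In particular,

$$\|z_t\|^2\le2\tau E_t,\qquad \|z_t\|_\infty\le\operatorname{osc}z_t\le\sqrt{2m}\,\|z_t\|\le2\sqrt{m\tau E_t},\qquad E_1\le m.\tag{8}$$

We use the following comparison. Suppose that $r>0$, that $x^{-\alpha}/r(x)$ is nonincreasing on the range of $\ell_t$, and that $\phi$ is nondecreasing. Chebyshev's association inequality, applied under the law proportional to $P_{ij}r(\ell_t(j))$, gives

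$$\mathbb E_t\,\phi(\ell_t(X_{t+1}))\le\frac{\sum_jP_{ij}\,r(\ell_t(j))\,\phi(\ell_t(j))}{\sum_jP_{ij}\,r(\ell_t(j))},\qquad i=X_t.\tag{9}$$

We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

### B. The energy identity

**Lemma 1.** Let $V_t=E_t+Pz_t(X_t)$ and $Y_t=\ell_t(X_{t+1})-P\ell_t(X_t)$. Along every path,

$$V_{t+1}-V_t\le Y_t+m.\tag{10}$$

*Proof.* Put $j=X_{t+1}$. Expanding the quadratic form gives

$$E_{t+1}-E_t=\ell_t(j)-P\ell_t(j)+\frac{1-P_{jj}}{2\mu_j}.$$

Also $P\ell_{t+1}(j)=P\ell_t(j)+P_{jj}/\mu_j$. Therefore $V_{t+1}-V_t=Y_t+(1+P_{jj})/(2\mu_j)-1$. ∎

**Lemma 2.** For every $\alpha\ge0$, with probability at least $1-e^{-L}$,

$$\max_{t\le T}\|z_t\|^2\lesssim m\tau L(T+\tau L).$$

*Proof.* Let $\bar E=C_1mL(T+\tau L)$ and $\eta^{-1}=8mT+2\sqrt{m\tau\bar E}$. While $E_t\le\bar E$, we have $\eta\operatorname{osc}\ell_t\le1$ and

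$$\operatorname{Var}_{P(i,\cdot)}(\ell_t)\le\sum_jP_{ij}(\ell_t(j)-\ell_t(i))^2\le2m\bar E.$$

Apply (9) with $r=1$, and use $e^x\le1+x+x^2$ for $x\le1$. This gives $\mathbb E_te^{\eta Y_t}\le e^{2\eta^2m\bar E}$.

Suppose that $t\le T$ is the first time with $E_t>\bar E$. By Ville's inequality, outside an event of probability $e^{-L}$ we have $\sum_{s<t}Y_s\le\bar E/4+L/\eta$. By (8), $|V_s-E_s|\le E_s/2+2m\tau$ for all $s$. Summing (10) then yields

$$\frac{\bar E}2-2m\tau\le4m\tau+mT+\frac{\bar E}4+8mTL+2L\sqrt{m\tau\bar E}.$$

This is false for a large absolute constant $C_1$. Hence $\max_{t\le T}E_t\le\bar E$, and (8) completes the proof. ∎

## Appendix C. Convergence Analysis for Lazy Chains

### A. Key bound

**Lemma 3.** Let Assumptions 1 and 2 hold. Let $2\le q\le\alpha/2$, $b\ge qm$ and $w_t=\ell_t+b$. With probability at least $1-Te^{-L}$,

$$\mathcal E(w_t^{q/2})\le11\,Lmq\,\mu(w_t^{q-1})\qquad\text{for all }t\le T.$$

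*Proof.* Define

$$\Psi(a,a')=\frac{(a-a')^2}{a+a'},\qquad \varphi(v)=1-\frac{4v^2}{(1+v)^2}.$$

The function $\Psi$ is convex in $a$, with derivative $\varphi(a'/a)\in[-3,1]$, and $\varphi(1)=0$. Since $\Psi(a,a')\ge(\sqrt a-\sqrt{a'})^2$, it suffices to bound

$$H_t=\tfrac12\sum_{i,j}\mu_iP_{ij}\Psi\big(w_t(i)^q,w_t(j)^q\big)\ge\mathcal E(w_t^{q/2}).$$

Set

$$G_t=qw_t^{q-1},\qquad S_t=\sum_jG_t(j),\qquad v_t=\Big(\frac{w_t}{w_t(X_t)}\Big)^q,\qquad \bar\varphi_t=\sum_jP_{X_tj}\,\varphi(v_t(j)).$$

*A pathwise inequality.* Let $t\ge2$ and $i=X_t$. Only coordinate $i$ changes between times $t-1$ and $t$. By the mean value theorem, $\mu_i(w_t(i)^q-w_{t-1}(i)^q)$ lies between $G_{t-1}(i)$ and $G_t(i)$. Convexity and reversibility give

$$H_t-H_{t-1}\le\mu_i\big(w_t(i)^q-w_{t-1}(i)^q\big)\bar\varphi_t\le G_t(X_t)\bar\varphi_t+3(S_t-S_{t-1}).$$

Since $\Psi(a,a')\le|a-a'|$, we also have $H_1\le\mu(w_1^q-b^q)\le\mu(\ell_1G_1)\le S_1$.

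Let $k=(q-1)/q\in[1/2,1)$ and $\omega_t=(G_t(X_{t+1})-G_t(X_t))/k$. Telescoping gives

$$k\sum_{s=2}^t\omega_s=G_t(X_{t+1})-G_2(X_2)-(S_t-S_2)\ge-S_t.$$

Combining these bounds,

$$H_t\le5S_t+\sum_{s=2}^t\big(G_s(X_s)\bar\varphi_s+\omega_s\big).\tag{11}$$

*The effect of repellence.* By laziness, $P(X_t,\cdot)$ is the average of the point mass at $X_t$ and a probability vector $P'$. Apply (9) with $r(x)=(x+b)^{-2q}$, and then Jensen's inequality:

$$\mathbb E_t\,v_t(X_{t+1})^2\le\frac2{1+P'(v_t^{-2})}\le P'\Big(\frac{2v_t^2}{1+v_t^2}\Big)\le P'\Big(\frac{4v_t^2}{(1+v_t)^2}\Big)=1-2\bar\varphi_t.\tag{12}$$

Suppose that $\eta>0$ satisfies $\eta S_t\le1/2$. Put $\lambda=\eta G_t(X_t)\le1/2$ and $v=v_t(X_{t+1})$. Then $\eta\omega_t\le1$ and $\eta\omega_t=\lambda(v^k-1)/k\le\lambda(v-1)$. As $e^{\min\{1,x\}}\le1+x+x^2$ for all real $x$,

$$e^{\eta\omega_t}\le1+\lambda(v-1)+\lambda^2(v-1)^2\le1+\tfrac\lambda2(v^2-1).$$

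By (12), $\mathbb E_te^{\eta\omega_t}\le1-\lambda\bar\varphi_t\le e^{-\lambda\bar\varphi_t}$. Equivalently,

$$\mathbb E_t\exp\big(\eta(G_t(X_t)\bar\varphi_t+\omega_t)\big)\le1.\tag{13}$$

*Concentration.* The sequence $S_t$ is nondecreasing, and $S_T\le(1+mT/b)^qS_1\le e^TS_1$. For each $d=1,\dots,T$, apply Ville's inequality to (13) with $\eta=1/(2e^dS_1)$, stopping when $S_t>e^dS_1$.

Given $t$, choose the smallest $d\ge1$ with $S_t\le e^dS_1$. Outside an event of probability $Te^{-L}$, the sum in (11) is at most $2e^dS_1L\le2eLS_t$. Hence $H_t\le11LS_t\le11Lmq\,\mu(w_t^{q-1})$. ∎

### B. Theorem 1

For $\alpha<4$, the claim follows from Lemma 2. Otherwise, let $Q\ge2$ be the largest power of two not exceeding $\min\{\alpha/2,T\}$. Set

$$a=11\tau mL,\qquad A=2a\log_2Q\lesssim A_1,\qquad b=QA.$$

With probability at least $1-T^2e^{-L}\ge1-\delta$, Lemma 3 holds for all $q=2,4,\dots,Q$. Fix $t\le T$, and write $N_q=\|w_t\|_q\ge b$. The Poincaré inequality for $w_t^{q/2}$ gives

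$$N_q^q-N_{q/2}^q\le aq\,N_q^{q-1}.$$

Here $x=aq/N_q\le1/2$, so $(1-x)^{1/q}\ge e^{-2x/q}\ge1-2x/q$. It follows that $N_q\le N_{q/2}+2a$. Iterating gives $N_Q\le N_1+A$, where $N_1=t+b$.

Since $w_t=N_1+z_t$ and $QA\le N_1$,

$$\mu\big((1+z_t/N_1)^Q\big)\le(1+A/N_1)^Q\le1+2QA/N_1.$$

For $y\ge-1$ we have $(1+y)^Q\ge1+Qy+Q^2y_+^2/4$, where $y_+=\max\{y,0\}$. Using $\mu(z_t)=0$, we conclude that

$$\tfrac14\|z_t\|_1^2=\|(z_t)_+\|_1^2\le\|(z_t)_+\|^2\le\frac{8AN_1}Q=\frac{8At}Q+8A^2.$$

Finally, $t/Q\le4T/\alpha+2$, which proves (3). ∎

## Appendix D. Convergence Analysis for General Chains

### A. Key bounds

For $\beta\in(0,\infty)$, let $h(x)=\min\{\beta x^2,x\}$. For $\beta=\infty$, let $h(x)=x$. In both cases $h(\varepsilon x)\ge\varepsilon^2h(x)$ for $\varepsilon\in[0,1]$. Let $R_t$ be the oscillation of $\ell_t$ over $\mathcal N_{X_t}$.

**Lemma 4.** If $\beta<\infty$ and $\max\ell_t\le\alpha/\beta$, then $\mathbb E_te^{\beta Y_t}\le e^{-\beta h(R_t)/(12\Delta)}$.

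*Proof.* We may assume $R_t>0$. Let $Y=\ell_t(J)-P\ell_t(X_t)$, with $J$ drawn from $P(X_t,\cdot)$. Applying (9) with $r(x)=e^{-\beta x}$ gives $\mathbb E_te^{\beta Y_t}\le1/\mathbb E_Je^{-\beta Y}$.

The variable $Y$ is centered, with $|Y|\le R_t$ and $\mathbb E_JY^2\ge R_t^2/(2\Delta)$. Let $\beta'=\min\{\beta,1/R_t\}$. Since $e^x\ge1+x+x^2/3$ on $[-1,1]$,

$$\mathbb E_Je^{-\beta'Y}\ge1+\frac{(\beta'R_t)^2}{6\Delta}\ge\exp\frac{(\beta'R_t)^2}{12\Delta}.$$

Jensen's inequality gives $\mathbb E_Je^{-\beta Y}\ge(\mathbb E_Je^{-\beta'Y})^{\beta/\beta'}$, and $\beta'R_t^2=h(R_t)$. ∎

The next lemma holds for every path along the edges of $P$.

**Lemma 5.** Suppose that $\ell_{s'}(j)-\ell_s(j)\ge\operatorname{osc}\ell_s$ for every $j$. Let

$$\bar g^2=\sum_{i,j,k}\mu_iP_{ij}P_{ik}(\ell_s(j)-\ell_s(k))^2=2\langle z_s,(I-P^2)z_s\rangle\ge\frac{4E_s}\tau.$$

If $\bar g\ge24m$, then $\sum_{t=s+1}^{s'}h(R_t)\ge c\,\bar g\,h(\bar g)/\Delta^2$.

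*Proof.* Let $\Lambda(i)=\mu_i^{-1}\sum_{t=s+1}^{s'}\mathbf 1\{X_t=i\}h(R_t)$. Fix $j,k\in\mathcal N_i$ with $g=\ell_s(k)-\ell_s(j)\ge12m$. We first show that

$$\Lambda(i)+\Lambda(j)\ge c\,g\,h(g)/\Delta^2.\tag{14}$$

Let $N=\lfloor g\mu_j/6\rfloor\ge g\mu_j/12$ and $\varepsilon=g/(24\Delta)$. By hypothesis, $j$ is visited at least $3N$ times in $(s,s']$. Call the first such times $t_1<\dots<t_{3N}$. Throughout $(s,t_{3N}]$ we have $\ell_t(k)-\ell_t(j)\ge g/2$.

*Case 1: $\ell_{t_{3N}}(i)-\ell_s(i)\ge\varepsilon$.* Then $i$ is visited at least $\varepsilon\mu_i$ times in $(s,t_{3N}]$, each time with $R_t\ge g/2$. Hence $\Lambda(i)\ge\varepsilon h(g/2)$, which gives (14).

*Case 2: $\ell_{t_{3N}}(i)-\ell_s(i)<\varepsilon$.* Every visit to $j$ is followed by a visit to $\mathcal N_j$. So $\mathcal N_j$ receives at least $N$ visits in $(t_N,t_{2N}]$. Moreover,

$$\sum_{l\in\mathcal N_j}\mu_l\le\Delta\sum_l\mu_lP_{lj}=\Delta\mu_j.$$

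Some $l\in\mathcal N_j$ therefore satisfies $\ell_{t_{2N}}(l)-\ell_{t_N}(l)\ge N/(\Delta\mu_j)\ge2\varepsilon$.

For each $r\le N$, the difference $\ell_t(l)-\ell_t(i)$ thus increases by at least $\varepsilon$ between times $t_r$ and $t_{r+2N}$. Since $i,l\in\mathcal N_j$, this implies $R_{t_r}+R_{t_{r+2N}}\ge\varepsilon$. Hence $\Lambda(j)\ge(N/\mu_j)h(\varepsilon/2)$, which again gives (14).

Now draw $(i,j,k)$ with probability $\mu_iP_{ij}P_{ik}$, and let $g=|\ell_s(k)-\ell_s(j)|$. All three marginals equal $\mu$. By (14) and symmetry in $j,k$,

$$3\sum_{t=s+1}^{s'}h(R_t)=\mathbb E[\Lambda(i)+\Lambda(j)+\Lambda(k)]\ge\frac c{\Delta^2}\,\mathbb E\big[g^2\,\mathbf 1\{g\ge\bar g/2\}\big]\min\{\beta\bar g/2,1\}.$$

The last expectation is at least $3\bar g^2/4$. ∎

### B. Theorem 2

If $\alpha\le1$ or $T\le C_2m^2\tau L$, Lemma 2 already implies (4). Otherwise, for $C_2$ large, that lemma gives $\max\ell_t\le2T$ for all $t\le T$.

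Set $\beta=\alpha/(2T)$. For each starting time $s$, apply Ville's inequality and Lemma 4, stopping if a count exceeds $2T$. Together with (10), this shows that with probability at least $1-(T+1)e^{-L}\ge1-\delta$,

$$V_t-V_s\le m(t-s)-\frac1{12\Delta}\sum_{u=s}^{t-1}h(R_u)+\frac L\beta\qquad\text{for all }s<t\le T.\tag{15}$$

Let $E^*=\max_{t\le T}E_t$, attained at $t^*$. We claim that (15) implies

$$E^*\le C_3\Big(\frac{\Delta^3\tau^2m^{3/2}+L}\beta+\Delta^6\tau^3m^3\Big).\tag{16}$$

Suppose not. Let $s^*<t^*$ be the last earlier time with $E_{s^*}\le E^*/2$. It exists because $E_1\le m$. Put $d=2\sqrt{m\tau E^*}$ and $W=\lceil3d\rceil$. By (8), all oscillations up to time $T$ are at most $d$. Every count therefore grows by at least $W-2d\ge d$ in any $W$ steps.

Partition $\{s^*+2,\dots,t^*-1\}$ into consecutive blocks $(s,s+W]$ and a shorter remainder. For each block, $\bar g^2\ge2E^*/\tau\ge(24m)^2$. By Lemma 5, each block subtracts from the right side of (15) at least

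$$\frac c{\Delta^3}\min\big\{\beta(E^*/\tau)^{3/2},\,E^*/\tau\big\}\ge8m\sqrt{m\tau E^*}\ge mW.$$

The first inequality holds because (16) fails and $C_3$ is large. At most $W+1$ indices of $[s^*,t^*)$ lie outside the blocks. Since $|V_t-E_t|\le d$, we obtain

$$E^*/2-2d\le V_{t^*}-V_{s^*}\le m(W+1)+L/\beta.$$

This gives $E^*\lesssim m^3\tau+L/\beta$, a contradiction for large $C_3$. So (16) holds, and (8) yields (4). ∎

### C. Corollary 1

The greedy walk satisfies $Y_t\le-R_t/\Delta$ at every step. Thus (15) holds surely, for every $T$, with $\beta=\infty$. Now (16) and (8) give $\|z_t\|^2\lesssim\Delta^6\tau^4m^3$. ∎

## Appendix E. Analysis of the Leading Term

### A. Key bounds

Assume without loss of generality that $\mu(f)=0$ and $\|f\|=1$. Write

$$\sigma=\sigma_\alpha(f),\qquad A=\Delta^3\tau^3m^{3/2}\log T,\qquad B=m^{3/2}\tau^3A,\qquad \Theta=\frac T{1+\alpha}.$$

We must show that the root-mean-square (RMS) norm of $\langle z_T,f\rangle$ is $\sigma\sqrt T+O(B)$. All $O(\cdot)$ constants in this appendix are absolute. From the definition of $\sigma$,

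$$\frac1{4\tau(1+\alpha)}\le\sigma^2\le\frac{2\tau}{1+\alpha}.\tag{17}$$

Apply Theorem 2 at every horizon $t\le T$, with $\delta=T^{-7}$. On an event $\mathcal G$ of probability at least $1-T^{-6}$, we have $\|z_t\|^2\lesssim At/(1+\alpha)+A^2$ for all $t\le T$.

Let $t_0=\lceil C_4(1+\alpha)mA\rceil$. If $T\le t_0$, then both $\sigma\sqrt T$ and $(\mathbb E\|z_T\|^2)^{1/2}$ are $O(\sqrt mA)$, and we are done. Assume from now on that $T>t_0$. Sums run over $t_0\le t<T$ unless stated otherwise.

Put $a_t=\alpha/t$ and $\varepsilon_t=a_t\sqrt{mAt/(1+\alpha)}$, so that

$$\varepsilon_t^2\le a_tmA,\qquad \varepsilon_t\le a_t\sqrt{mA\Theta}.$$

For $C_4$ large and $t\ge t_0$, we have $a_t\le1/2$. On $\mathcal G$ we also have

$$\|z_t\|^2\lesssim\frac{At}{1+\alpha},\qquad \frac{(1+\alpha)\|z_t\|_\infty}t\le\frac14.$$

When $(1+\alpha)|x|\le1/4$, Taylor's theorem gives $(1+x)^{-\alpha}=1-\alpha x+O(\alpha(1+\alpha)x^2)$. Hence, on $\mathcal G$,

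$$K_t(i,j)=P_{ij}\big[1-a_t(z_t(j)-Pz_t(i))+O(a_tmA)\big],\qquad \sum_j|K_t(i,j)-P_{ij}|\lesssim\varepsilon_t.\tag{18}$$

Let $Z=(I-P)^{-1}$ on the mean-zero functions. Its norm is at most $\tau$.

**Lemma 6.** Let $g_t$ be functions determined by $X_1,\dots,X_t$, with $\sqrt m\,\tau\|g_t\|\lesssim T^2$ surely. Suppose that on $\mathcal G$ we have $\|g_t\|\le c_t$ and $\sum_{t>t_0}\|g_t-g_{t-1}\|\le c'$, where $c_t,c'$ are deterministic. Then $\sum_t(g_t(X_t)-\mu(g_t))$ has RMS norm

$$\lesssim1+\sqrt m\,\tau\Big[\Big(\sum_tc_t^2\Big)^{1/2}+c'+\sum_t\varepsilon_tc_t\Big].$$

*Proof.* Let $\psi_t=Z(g_t-\mu(g_t))$, so that $\|\psi_t\|_\infty\le\sqrt m\,\tau\|g_t\|$. The summand equals

$$[\psi_t(X_t)-\psi_t(X_{t+1})]+[\psi_t(X_{t+1})-K_t\psi_t(X_t)]+(K_t-P)\psi_t(X_t).$$

On $\mathcal G$, summation by parts bounds the sum of the first terms by $\sqrt m\,\tau(2\max_tc_t+c')$. By (18), the third terms sum to $O(\sqrt m\,\tau\sum_t\varepsilon_tc_t)$ there. Off $\mathcal G$, both sums are $O(T^3)$, which contributes $O(1)$ to the RMS norm. The second terms are martingale differences, with total second moment $O(1+m\tau^2\sum_tc_t^2)$. ∎

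### B. Theorem 3

*Backward test functions.* Define

$$f_T=f,\qquad f_t=(I-a_t(I+P))f_{t+1},\qquad u_t=Zf_{t+1},\qquad p_t=\prod_{s=t+1}^{T-1}(1-a_s/\tau).$$

Since $1+\lambda_k\ge1/\tau$ and $p_t-p_{t-1}=a_tp_t/\tau$,

$$\|u_t\|\le\tau p_t,\qquad u_t-u_{t-1}=a_t(I+P)u_t,\qquad \sum_ta_tp_t\le\tau,\qquad \sum_tp_t\le2\tau\Theta.\tag{19}$$

Let $\Gamma(g,u)=P(gu)-Pg\,Pu$. This symmetric bilinear map satisfies $\|\Gamma(g,u)\|\le\|g\|\|u\|_\infty$ and $\mu(\Gamma(g,u))=\langle g,(I-P^2)u\rangle$.

*Martingale approximation.* Put $U_t=\langle z_t,f_t\rangle+PZf_t(X_t)$. Using $u_t=f_{t+1}+Pu_t$, we find

$$U_{t+1}-U_t=u_t(X_{t+1})-Pu_t(X_t)+a_t\,\mu(\Gamma(z_t,u_t))+a_tP(I+P)u_t(X_t).$$

Let $\xi_t=u_t(X_{t+1})-K_tu_t(X_t)$ and $g_t=a_t\Gamma(z_t,u_t)$. By (18), on $\mathcal G$,

$$U_{t+1}-U_t=\xi_t-\big(g_t(X_t)-\mu(g_t)\big)+O(a_tmA\|u_t\|_\infty).$$

By (19), the error terms sum to $O(B)$ on $\mathcal G$. Off $\mathcal G$ they sum to $O(T^3)$, because $T\gtrsim m^{5/2}\tau^3$. This last inequality also verifies the sure bound required in both applications of Lemma 6 below.

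On $\mathcal G$, we have $\|g_t\|\lesssim\tau\varepsilon_tp_t$. Moreover,

$$g_t-g_{t-1}=a_t\Gamma(z_t-z_{t-1},u_t)+a_t\Gamma(z_{t-1},u_t-u_{t-1})-\frac{a_t}{t-1}\Gamma(z_{t-1},u_{t-1}).$$

Since $\|z_t-z_{t-1}\|\le\sqrt m$, this has norm $O(m\tau a_tp_t)$ on $\mathcal G$. Lemma 6 thus applies with

$$\sum_tc_t^2\lesssim\tau^3mA,\qquad c'\lesssim m\tau^2,\qquad \sum_t\varepsilon_tc_t\lesssim\tau^2mA,$$

and it gives an RMS bound of $O(B)$. Finally, $U_{t_0}$ has RMS norm $O(\sqrt mA)$, and $|U_T-\langle z_T,f\rangle|\le\sqrt m\,\tau$. Therefore

$$\mathbb E\Big[\Big(\langle z_T,f\rangle-\sum_t\xi_t\Big)^2\Big]\lesssim B^2.\tag{20}$$

*Variance of the martingale.* Let $\mathcal V=\sum_t\mathbb E_t\xi_t^2$. By (18), on $\mathcal G$,

$$\mathbb E_t\xi_t^2=\Gamma(u_t,u_t)(X_t)+O(\varepsilon_tm\tau^2p_t).$$

Off $\mathcal G$, these errors sum to $O(T^2)$. Apply Lemma 6 to $\Gamma(u_t,u_t)$, with $c_t=\sqrt m\,\tau^2p_t$ and $c'\lesssim\sqrt m\,\tau^3$. It follows that $\mathcal V$ is within $O(m^{3/2}\tau^4\sqrt{A\Theta})$, in RMS norm, of

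$$\sum_t\mu(\Gamma(u_t,u_t))=\sum_{k\ge2}\frac{1+\lambda_k}{1-\lambda_k}\langle f,e_k\rangle^2\,y_T\big(\alpha(1+\lambda_k)\big).\tag{21}$$

Here $y_{t_0}(\kappa)=0$ and $y_{t+1}(\kappa)=(1-\kappa/t)^2y_t(\kappa)+1$. The difference $r_t=y_t(\kappa)-t/(1+2\kappa)$ satisfies

$$r_{t+1}=(1-\kappa/t)^2r_t+\frac{\kappa^2}{t(1+2\kappa)}.$$

Since $0\le\kappa\le t$, induction gives $|r_T|\le\max\{t_0/(1+2\kappa),1/2\}$. So (21) differs from $T\sigma^2$ by at most $t_0\sigma^2+\tau\lesssim\tau mA$. Using $\Theta\ge mA$, $A\ge\tau^3$ and (17), we conclude that

$$\sqrt{\mathbb E[(\mathcal V-T\sigma^2)^2]}\lesssim m^{3/2}\tau^4\sqrt{A\Theta}\lesssim B\sigma\sqrt T.\tag{22}$$

Because $\mathbb E(\sum_t\xi_t)^2=\mathbb E\mathcal V$, the martingale has RMS norm $\sigma\sqrt T+O(B)$. Together with (20), this proves (5). ∎

### C. Corollary 2

We use the martingale central limit theorem [18, Ch. 3]. It states that the row sums of a martingale difference array converge to a standard Gaussian if the increments are bounded by constants tending to zero and the sums of conditional variances tend to one in probability.

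By (17), the hypothesis gives $B/(\sigma\sqrt T)\to0$, and $T>t_0$ for large $T$. We have $|\xi_t|\le2\sqrt m\,\tau$, and (22) gives $\mathcal V/(T\sigma^2)\to1$. The theorem therefore applies to $\xi_t/(\sigma\sqrt T)$, and (20) transfers the limit to $\langle z_T,f\rangle/(\sigma\sqrt T)$. ∎

## Appendix F. Convergence Analysis for Learning

We prove Theorem 4 on the event of Theorem 1 or 2. Let

$$J_t(\theta)=\sum_{s=2}^t\big(\nabla F_{X_s}(\theta)-\nabla F(\theta)\big)=\sum_i\mu_i\,(z_t-z_1)(i)\,\nabla F_i(\theta).$$

The function $z_t-z_1$ has mean zero and $\|z_t-z_1\|_1\le D$. Hence $|J_t|\le D\zeta$, and $J_t$ is $MD$-Lipschitz.

Put $\eta=\gamma MD\le1/4$ and $\vartheta_t=\theta_t+\gamma J_t(\theta_t)$. Then $\vartheta_1=\theta_1$ and $M|\vartheta_t-\theta_t|\le\eta\zeta$. Moreover, $\vartheta_{t+1}=\vartheta_t-\gamma(\nabla F(\vartheta_t)+d_t)$, where

$$d_t=\nabla F(\theta_t)-\nabla F(\vartheta_t)-J_{t+1}(\theta_{t+1})+J_{t+1}(\theta_t).$$

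This error satisfies

$$|d_t|\le\eta\zeta+\eta\big(|\nabla F(\theta_t)|+\zeta\big)\le\tfrac14|\nabla F(\vartheta_t)|+3\eta\zeta.$$

Smoothness and $\gamma M\le1$ give

$$F(\vartheta_{t+1})\le F(\vartheta_t)-\frac\gamma2|\nabla F(\vartheta_t)|^2+\frac\gamma2|d_t|^2\le F(\vartheta_t)-\frac\gamma4|\nabla F(\vartheta_t)|^2+9\gamma\eta^2\zeta^2.$$

Summing over $t$, and using $|\nabla F(\theta_t)|\le|\nabla F(\vartheta_t)|+\eta\zeta$, proves (6).

Under the Polyak–Łojasiewicz condition, iterating the same inequality gives

$$F(\vartheta_T)-F^*\le F_0e^{-\gamma\rho(T-1)/2}+18\eta^2\zeta^2/\rho.$$

Smoothness also gives $F(\theta_T)-F^*\le2(F(\vartheta_T)-F^*)+M|\theta_T-\vartheta_T|^2$. Since $\rho\le M$, this proves (7). ∎
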